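\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SW}{\mathcal{SW}}
\newcommand{\TV}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\QP}{\mathrm{QP}}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\title{A Sharp Threshold for Welfare Approximation\\ in Hedonic Games with Negative Total Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Social welfare in additively separable hedonic games is hard to approximate within $n^{1-\eps}$, but has a logarithmic approximation if the valuations have a nonnegative sum. We ask how far below zero this sum may fall. Consider games with maximum welfare $\OPT$ whose valuations sum to at least $-\theta\cdot\OPT$ and whose absolute valuations sum to at most $R\cdot\OPT$. For every sufficiently large fixed $R$, there is a threshold at $1/\theta=2\ln R-\ln\ln R\pm\OO(1)$. For smaller $\theta$, a randomized algorithm that forms two coalitions achieves a ratio independent of $n$. For larger $\theta$, an $n^{1-\eps}$-approximation is NP-hard. At $\theta=0$, the best ratio is $4\ln R-2\ln\ln R\pm\OO(1)$, unless $\mathrm{NP}=\mathrm{RP}$. Without a bound on $R$, the threshold lies at $1/\theta=(\log n)^{1\pm o(1)}$, unless NP has randomized quasi-polynomial-time algorithms. Finally, for integer valuations with sum at least $-D$, we give a randomized $\OO(\log n+\sqrt D)$-approximation and show that improving the exponent of $D$ is NP-hard.
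\end{abstract}

\section{Introduction}

When people are divided into teams, some pairs benefit from working together while others get in each other's way. \emph{Additively separable hedonic games} \cite{BJ} describe this by a positive or negative valuation for each pair of agents. An agent's utility is the sum of her valuations for the members of her coalition, and the \emph{social welfare} of a partition is the sum of all utilities.

Bullinger, Chatziafratis, and Shahkar \cite{BCS} prove two contrasting results about this objective. With $n$ agents, it is NP-hard to approximate the maximum welfare $\OPT$ within $n^{1-\eps}$, even for valuations in $\{-1,0,1\}$. However, if the \emph{total value}, i.e., the sum of all valuations, is nonnegative, then a randomized $\OO(\log n)$-approximation exists. Their condition says that the coalition of all agents at least breaks even. We ask what happens if it runs a \emph{deficit}. How large a deficit can an algorithm tolerate, and how quickly does approximability deteriorate beyond that point?

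A natural guess is that a deficit of, say, one percent of $\OPT$ is harmless. Indeed, randomly merging the coalitions of an optimal partition into two then still retains almost half of the welfare, and this is the structural fact behind the logarithmic approximation. We show that the guess is wrong. For every constant $\theta>0$, a deficit of $\theta\cdot\OPT$ already makes an $n^{1-\eps}$-approximation NP-hard.

Our main result locates the transition. Suppose that the absolute valuations sum to at most $R\cdot\OPT$, where $R$ is a sufficiently large constant, and let $\kappa=2\ln R-\ln\ln R$. If the deficit is at most $\theta\cdot\OPT$, then semidefinite rounding finds two coalitions with expected welfare at least
\[
\frac12\left(\frac1{\kappa+5}-\theta\right)\OPT .
\]
This algorithm simply pays half of the deficit, and its guarantee vanishes near $\theta=1/\kappa$. We prove that this cannot be avoided: with any number of coalitions, it is NP-hard to guarantee more than
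\[
\frac12\max\left\{0,\frac1{\kappa-20}-\theta\right\}\OPT+\frac{\OPT}{n^{1-\eps}} .
\]
Hence, while $1/\theta$ moves through a window of bounded width, the best ratio jumps from a constant to $n^{1-\eps}$. The latter is essentially what a maximum weight matching achieves in every game.

We then drop the bound on $R$. The largest tolerable deficit becomes $\OPT/(\log n)^{1\pm o(1)}$, unless NP has randomized quasi-polynomial-time algorithms. Under the same assumption, the ratio of \cite{BCS} cannot be improved to $(\log n)^{1-\eps}$. Lastly, we measure the deficit $D$ in absolute terms. For integer valuations, we obtain a randomized $\OO(\log n+\sqrt D)$-approximation, and a smaller exponent of $D$ is NP-hard to achieve. For valuations in $\{-1,0,1\}$, this interpolates between the two results of \cite{BCS}.

\section{Related work}

Hedonic games go back to Dr\`eze and Greenberg \cite{DG}, and the additively separable model to Bogomolnaia and Jackson \cite{BJ}. Aziz et al.\ \cite{ABS} show that maximizing welfare is NP-hard. Hardness within $n^{1-\eps}$ is due to Flammini et al.\ \cite{FKV} and, for bounded valuations, to Bullinger et al.\ \cite{BCS}. These results do not bound the deficit in terms of the optimum. On the positive side, matchings give an $n$-approximation \cite{BR}.

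The logarithmic approximation in \cite{BCS} builds on an algorithm of Charikar and Wirth \cite{CW} for maximizing a quadratic form over $\{-1,1\}^n$. Our algorithm in Section~\ref{sec:alg} is their truncated Gaussian rounding (see also \cite{FL}), analyzed with enough precision to match our lower bound. For quadratic programming, Arora et al.\ \cite{ABHKS} prove polylogarithmic hardness under quasi-polynomial reductions, and Minzer and Zheng \cite{MZ} raise the factor to $(\log n)^{1-o(1)}$.

Closest to our main result is the work of Khot and O'Donnell \cite{KO}. Under the Unique Games Conjecture, they show that a loss of order $\log R$ is necessary for quadratic programs whose optimum is a $1/R$ fraction of the total weight. O'Donnell and Wu \cite{OW} determine the corresponding curve for Max-Cut, including its leading constant. A proof of the conjecture has recently been announced \cite{UG}, but we do not use it. These results are the analogues of our case $\theta=0$. They give gaps that depend only on $R$, and their analysis concerns bounded functions. For a gap of $n^{1-\eps}$, we must also rule out partitions into many tiny coalitions. We therefore need an inequality for all nonnegative functions, with a bound that is quadratic in the mean.

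We borrow from \cite{KO} the idea of rewarding the linear part of a function and penalizing the rest. Our reduction starts from Smooth Label Cover, and its decoding step follows Guruswami et al.\ \cite{GRSW} and Bri\"et et al.\ \cite{BRS}. They impose consistency through exact linear constraints, which we replace by penalties of small total weight.

\section{Preliminaries}

An \emph{additively separable hedonic game} (ASHG) is a pair $(N,v)$, where $N$ is a set of $n$ agents and $v(i,j)\in\mathbb Q$ is the valuation of $i$ for $j$, with $v(i,i)=0$. We assume $v(i,j)=v(j,i)$, because symmetrizing does not affect welfare. A \emph{coalition} $C\subseteq N$ has value $v(C):=\sum_{i,j\in C}v(i,j)$. The \emph{social welfare} of a partition $\pi$ of $N$ is $\SW(\pi):=\sum_{C\in\pi}v(C)$, and $\OPT$ denotes its maximum. A \emph{$c$-approximation algorithm} runs in polynomial time and returns a partition with $c\cdot\SW(\pi)\ge\OPT$, in expectation if it is randomized.

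The \emph{total value} is $\TV:=v(N)$, the \emph{deficit} is $D:=\max\{0,-\TV\}$, and the \emph{weight} is $\|v\|_1:=\sum_{i,j}|v(i,j)|$.

\begin{definition}
For an integer $R\geq 3$ and $\theta\in[0,1]$, let $\G(R,\theta)$ be the class of ASHGs with
\[
\|v\|_1\le R\cdot\OPT\qquad\text{and}\qquad D\le\theta\cdot\OPT .
\]
Moreover, let $\kappa=\kappa(R):=2\ln R-\ln\ln R$.
\end{definition}

Membership in $\G(R,\theta)$ is a promise, which algorithms need not verify. Throughout, we assume $R\ge R_0$ for a sufficiently large absolute constant $R_0$. We will use that
\begin{equation}\label{eq:kappa}
\ln R\le\kappa\le2\ln R\qquad\text{and}\qquad e^{-\kappa/2}=\sqrt{\ln R}\,/R .
\end{equation}
We write $[m]:=\{1,\dots,m\}$ and $x_+:=\max\{0,x\}$.

Our reductions construct quadratic forms $Q(f)=\sum_{a,b\in I}Q_{ab}f(a)f(b)$ with symmetric rational coefficients. Their weight is $\|Q\|_1:=\sum_{a,b}|Q_{ab}|$. We turn them into games by the standard device of cloning variables.

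\begin{lemma}\label{lem:clone}
Given $Q$ and an integer $t\ge2$, one can construct an ASHG on $I\times[t]$ with $\|v\|_1=\|Q\|_1$ and $\TV=Q(\one)$ such that every partition $\pi$ satisfies
\[
\Big|\SW(\pi)-\sum_{C\in\pi}Q(f_C)\Big|\le\frac{\|Q\|_1}{t-1},
\]
where $f_C(a)$ is the fraction of $\{a\}\times[t]$ contained in $C$. The difference is zero if all $f_C$ are $\{0,1\}$-valued.
\end{lemma}

\begin{proof}
Give valuation $Q_{ab}/t^2$ to clones of distinct $a$ and $b$, and $Q_{aa}/(t(t-1))$ to distinct clones of $a$. Then $\|v\|_1=\|Q\|_1$, and
\[
v(C)=Q(f_C)-\frac1{t-1}\sum_{a\in I}Q_{aa}f_C(a)\big(1-f_C(a)\big).
\]
The claims follow because $\sum_{C\in\pi}f_C(a)=1$ for every $a$.
\end{proof}

\section{Games of Bounded Relative Weight}

In this section, we locate the threshold for $\G(R,\theta)$. We first prove the hardness result and then show that two coalitions suffice to match it.

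\subsection{Welfare Inapproximability for Small Deficits}

\begin{theorem}\label{thm:hard}
Fix an integer $R\ge R_0$, a rational $\theta\in[0,1]$, and $\eps\in(0,1)$. Given an ASHG with $\|v\|_1\le R$ and $\TV=-\theta$, it is NP-hard to distinguish between
\[
\OPT\ge1\qquad\text{and}\qquad
\OPT\le\frac12\left(\frac1{\kappa-20}-\theta\right)_++\frac1{n^{1-\eps}} .
\]
\end{theorem}

The proof has three steps. We design a test that a nonnegative function can only pass if it has an influential coordinate. We then combine copies of this test along a Label Cover instance. Finally, we spread the deficit uniformly and clone the variables. We use the parameters
\[
k:=\kappa-16,\qquad q:=\lceil\kappa\rceil,\qquad r:=\lfloor R/20\rfloor,\qquad\beta:=q^{-3}.
\]

\subsubsection{A Test for Nonnegative Functions}

We need a weak form of the moderate deviation theorem of Cram\'er and Feller \cite{Feller}. We include the usual proof.

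\begin{lemma}\label{lem:tail}
There is an absolute constant $c_0>0$ with the following property. Let $S$ be a sum of finitely many independent mean-zero variables, each bounded in absolute value by $b$, with $\Var S=1$. If $\tau\ge1$ and $b\tau^3\le c_0$, then $\Pr[S\ge\tau]\ge e^{-\tau^2/2}/(20\tau)$.
\end{lemma}

\begin{proof}
Let $K(\lambda):=\ln\EV e^{\lambda S}$, and let $\Pr_\lambda$ be the measure with density $e^{\lambda S-K(\lambda)}$. Under $\Pr_\lambda$, the summands remain independent, and $S$ has mean $K'(\lambda)$, variance $K''(\lambda)$, and third central moment $K'''(\lambda)$. Each summand is within $2b$ of its mean, so $|K'''|\le2bK''$. As $K(0)=K'(0)=0$ and $K''(0)=1$, integration gives
\[
K''(\tau)=1+\OO(b\tau),\qquad K'(\tau)=\tau+\OO(b\tau^2),\qquad K(\tau)=\tau^2/2+\OO(b\tau^3).
\]
By the Berry--Esseen theorem, the distribution function of $S$ under $\Pr_\tau$ is within $\OO(b)=\OO(c_0/\tau)$ of that of a normal variable with mean $\tau+\OO(c_0)$ and variance $1+\OO(c_0)$. The standard normal density exceeds $0.24$ on $[0,1]$. Hence, for small enough $c_0$, we have $\Pr_\tau[\tau<S\le\tau+1/\tau]\ge1/(5\tau)$, and
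\[
\Pr[S\ge\tau]\ge\frac{e^{K(\tau)-\tau^2-1}}{5\tau}\ge\frac{e^{-\tau^2/2}}{20\tau}.\qedhere
\]
\end{proof}

Equip $[q]^m$ with the uniform distribution. Every $f\colon[q]^m\to\mathbb R$ has an orthogonal (Efron--Stein) decomposition $f=\sum_{j\ge0}f^{=j}$ by degree. We write it as $f=\mu+\ell+h$, where $\mu:=\EV f$, $h:=\sum_{j\ge2}f^{=j}$, and
\[
\ell(x):=\sum_{i\in[m]}f^{(i)}(x_i)\qquad\text{with}\qquad f^{(i)}(a):=\EV[f\mid x_i=a]-\mu .
\]
We regard each $f^{(i)}$ as a function on $[q]$. Let $\sigma^2:=\|\ell\|_2^2=\sum_i\|f^{(i)}\|_2^2$.

Let $x$ be uniform, and obtain $x'$ by resampling each coordinate independently with probability $1/2$. Our test is the quadratic form
\[
\Phi(f):=\Var f-2(r+1)\Big(\EV f^2+\mu^2-2\,\EV[f(x)f(x')]\Big).
\]
Since $\EV[f(x)f(x')]=\sum_j2^{-j}\|f^{=j}\|_2^2$, the expression in parentheses equals $\sum_{j\ge2}(1-2^{1-j})\|f^{=j}\|_2^2$. Therefore,
\begin{equation}\label{eq:phi}
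\Phi(f)\le\sigma^2-r\|h\|_2^2,\qquad\text{and}\qquad\Phi(f)=\Var f\ \text{ if }h=0 .
\end{equation}

\begin{lemma}\label{lem:test}
Let $f\colon[q]^m\to\mathbb R$ be nonnegative with $\Phi(f)>\mu^2/k$. Then
\begin{enumerate}
\item[(i)] $\Phi(f)\le\sigma^2\le16q\mu^2$, and
\item[(ii)] $\|f^{(i)}\|_2\ge2\beta\mu$ for some $i\in[m]$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:phi}, we have $\sigma^2\ge\Phi(f)>0$, so we may scale $f$ to have $\sigma=1$. Then $\mu<\sqrt k\le\sqrt q$ and $\|h\|_2\le1/\sqrt r\le1/(2\sqrt q)$. Note also that $|f^{(i)}(a)|\le\sqrt q\,\|f^{(i)}\|_2$ for all $i$ and $a$.

For (i), independence gives
\[
\EV\ell^4=\sum_i\EV\big[(f^{(i)})^4\big]+3\sum_{i\ne j}\|f^{(i)}\|_2^2\|f^{(j)}\|_2^2\le q .
\]
By H\"older's inequality, $1=\EV\ell^2\le(\EV|\ell|)^{2/3}(\EV\ell^4)^{1/3}$, so $\EV|\ell|\ge1/\sqrt q$. On the other hand, $f\ge0$ implies $\EV|\ell|\le\EV f+\mu+\|h\|_2\le2\mu+1/(2\sqrt q)$. Hence, $\mu\ge1/(4\sqrt q)$.

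Now assume that (ii) fails. Then every summand of $\ell$ is bounded in absolute value by $b:=2\beta q=2q^{-2}$. Let $\tau:=\sqrt k+1/\sqrt k$. We have $\tau^2\le\kappa-13\le q$, and thus $b\tau^3\le2/\sqrt q\le c_0$. Lemma~\ref{lem:tail}, applied to $-\ell$, and \eqref{eq:kappa} yield
\[
\Pr[\ell\le-\tau]\ge\frac{e^{13/2}}{20\sqrt2\,R}\ge\frac{23}{R}\ge\frac1r .
\]
On this event, $f\ge0$ forces $h\ge\tau-\mu>0$. Consequently,
\[
r\|h\|_2^2\ge\Big(\sqrt k-\mu+\frac1{\sqrt k}\Big)^2\ge\frac{2(\sqrt k-\mu)}{\sqrt k}\ge1-\frac{\mu^2}k .
\]
By \eqref{eq:phi}, we get $\Phi(f)\le\mu^2/k$, a contradiction.
\end{proof}

It is important that $1/\beta$ is only polylogarithmic in $R$. This will let us enforce consistency between different tests at a weight that is negligible compared to $R$.

\subsubsection{Reduction from Smooth Label Cover}

A \emph{Smooth Label Cover} instance consists of a regular graph $(U,E)$ and a map $p_{e,u}\colon[m]\to[m']$ for each edge $e$ and endpoint $u\in e$. A labeling $\lambda\colon U\to[m]$ \emph{satisfies} $e=\{u,w\}$ if $p_{e,u}(\lambda(u))=p_{e,w}(\lambda(w))$.

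\begin{theorem}[{\cite{GRSW}, as stated in \cite[Theorem 2.2]{BGS}}]\label{thm:slc}
There is a constant $c_1>0$ such that, for all fixed integers $J,s\ge1$, it is NP-hard to distinguish instances in which some labeling satisfies all edges (Yes-instances) from instances in which every labeling satisfies less than a $2^{-c_1s}$ fraction (No-instances). Here, $m$ and $m'$ depend only on $J$ and $s$, and the instances have the following properties.
\begin{itemize}
\item For $u\in U$ and distinct $i,i'\in[m]$, a random edge $e\ni u$ has $p_{e,u}(i)=p_{e,u}(i')$ with probability at most $1/J$.
\item Every preimage $p_{e,u}^{-1}(j)$ has size at most $d:=4^s$.
\item Every set containing an $\alpha$ fraction of the vertices induces at least an $\alpha^2/2$ fraction of the edges.
\end{itemize}
\end{theorem}

We choose the least $s$ with $2^{-c_1s}\le q^{-25}$ and set
\[
J:=8d^4q^{24},\qquad\Lambda:=8d^2q^{16}.
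\]
Both $d$ and $\Lambda$ are bounded by fixed polynomials in $q$. In particular, $\Lambda=o(R)$.

For each map $p=p_{e,u}$, we define an averaging operator $P=P_{e,u}$. Given $y\in[q]^{m'}$, sample $x\in[q]^m$ as follows. Independently for each $j\in[m']$, select at most one element of $p^{-1}(j)$, each with probability $1/d$. Set $x_i:=y_{p(i)}$ for every selected $i$, and draw all other coordinates independently and uniformly. Let $(Pf)(y):=\EV f(x)$.

If $y$ is uniform, then so is $x$. Now fix the selection and condition on $y_j=a$. Then $x$ is uniform subject to $x_i=a$ if some $i\in p^{-1}(j)$ was selected, and uniform otherwise. Hence,
\begin{equation}\label{eq:proj}
(Pf)^{(j)}=\frac1d\sum_{i\in p^{-1}(j)}f^{(i)} .
\end{equation}

Let $I:=U\times[q]^m$. For $f\colon I\to\mathbb R$, write $f_u:=f(u,\cdot)$, $\mu_u:=\EV f_u$, and $z(f):=\EV_u\mu_u$. Define
\begin{align*}
\Gamma(f)&:=\EV_{e=\{u,w\}\in E}\|P_{e,u}f_u-P_{e,w}f_w\|_2^2,\\
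Q_0(f)&:=\EV_u\Big[\Phi(f_u)-64q\big(\mu_u-z(f)\big)^2\Big]-\Lambda\,\Gamma(f).
\end{align*}
No term changes if we add a constant to $f$. Thus, $Q_0(\one)=0$ and $Q_0(\one-f)=Q_0(f)$.

\begin{lemma}\label{lem:sound}
For a No-instance, every nonnegative $f\colon I\to\mathbb R$ satisfies $Q_0(f)\le z(f)^2/(k-2)$.
\end{lemma}

\begin{proof}
The claim is trivial for $f=0$, so we may scale to $z(f)=1$. Assume that $Q_0(f)>1/(k-2)$. Call $u$ \emph{active} if $\Phi(f_u)>\mu_u^2/k$ and $\mu_u\in[1/2,2]$, and let $\alpha$ be the fraction of active vertices.

We first bound the contribution $\Phi(f_u)-64q(\mu_u-1)^2$ of each vertex.
\begin{itemize}
\item If $\Phi(f_u)\le\mu_u^2/k$, it is at most $1/(k-1)$. Indeed, $\mu_u^2/k\le1/(k-1)+(\mu_u-1)^2$ by the Cauchy--Schwarz inequality.
\item If $\Phi(f_u)>\mu_u^2/k$ and $\mu_u\notin[1/2,2]$, it is at most $0$. This follows from Lemma~\ref{lem:test}(i) and $\mu_u\le2|\mu_u-1|$.
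\item If $u$ is active, it is at most $64q$ by Lemma~\ref{lem:test}(i).
\end{itemize}
Hence, $64q\alpha-\Lambda\Gamma(f)>\frac1{k-2}-\frac1{k-1}\ge q^{-2}$, which implies
\begin{equation}\label{eq:active}
\alpha\ge q^{-4}\qquad\text{and}\qquad\Gamma(f)\le64q/\Lambda .
\end{equation}

For an active vertex $u$, define label sets $L_u\subseteq S_u$ by
\[
L_u:=\Big\{i\colon\|f_u^{(i)}\|_2\ge\frac\beta4\Big\},\qquad
S_u:=\Big\{i\colon\|f_u^{(i)}\|_2\ge\frac\beta{4d}\Big\}.
\]
Lemma~\ref{lem:test}(i) gives $\sum_i\|f_u^{(i)}\|_2^2\le64q$. As $q\ge1024$, we get $|L_u|\le q^8$ and $|S_u|\le d^2q^8$.

Call an edge $e=\{u,w\}$ \emph{good} if
\begin{enumerate}
\item[(a)] $u$ and $w$ are active,
\item[(b)] $p_{e,u}$ is injective on $S_u$ and $p_{e,w}$ is injective on $S_w$, and
\item[(c)] $\|P_{e,u}f_u-P_{e,w}f_w\|_2\le\beta/(4d)$.
\end{enumerate}
By \eqref{eq:active} and the last property in Theorem~\ref{thm:slc}, at least a $q^{-8}/2$ fraction of the edges satisfy (a). By the first property and regularity, the fraction that satisfy (a) but violate (b) is at most $(d^2q^8)^2/J=q^{-8}/8$. By \eqref{eq:active} and Markov's inequality, the fraction violating (c) is at most $1024d^2q^7/\Lambda\le q^{-8}/8$. So at least a $q^{-8}/4$ fraction of the edges are good.

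Consider a good edge $e=\{u,w\}$. Lemma~\ref{lem:test}(ii) provides $i^*\in L_u$ with $\|f_u^{(i^*)}\|_2\ge\beta$. Let $j:=p_{e,u}(i^*)$. By (b), the other elements of $p_{e,u}^{-1}(j)$ lie outside $S_u$, and there are fewer than $d$ of them. This gives the first of the bounds
\[
\Big\|\sum_{i\in p_{e,u}^{-1}(j)}f_u^{(i)}\Big\|_2\ge\frac{3\beta}4,\qquad
\Big\|\sum_{i\in p_{e,w}^{-1}(j)}f_w^{(i)}\Big\|_2\ge\frac\beta2 .
\]
The second follows because, by \eqref{eq:proj} and (c), the two sums are at distance at most $\beta/4$. In the second sum, labels outside $S_w$ contribute at most $\beta/4$ in total, and at most one label lies in $S_w$. Hence, such a label exists and belongs to $L_w$.

Now give each active vertex $u$ an independent uniform label from $L_u$, and label the other vertices arbitrarily. Each good edge is satisfied with probability at least $q^{-16}$. So some labeling satisfies at least a $q^{-24}/4>q^{-25}$ fraction of the edges, which is impossible for a No-instance.
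\end{proof}

We can now introduce the deficit and complete the reduction.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let
\[
Q(f):=\frac{q+1}{q-1}\,Q_0(f)-\theta\,z(f)^2 .
\]
Then $Q(\one)=-\theta$. To bound the weight, observe that a form $\EV[f(a)f(b)]$, where $(a,b)$ is a random pair in $I\times I$, has weight $1$. Expanding all squares into such forms shows that $\EV_u\Phi(f_u)$, $\EV_u(\mu_u-z(f))^2$, $\Gamma(f)$, and $z(f)^2$ have weight at most $8r+10$, $2$, $4$, and $1$, respectively. Thus,
\[
\|Q\|_1\le2(8r+10+128q+4\Lambda)+1\le\tfrac45R+o(R)\le R .
\]
Apply Lemma~\ref{lem:clone} with $t:=(2R|I|)^{\lceil1/\eps\rceil}$. This takes polynomial time and yields a game with $n=t|I|$ agents, $\|v\|_1\le R$, and $\TV=-\theta$. The error in the lemma is at most $R/(t-1)\le2R|I|/n\le n^{\eps-1}$.

Suppose that $\lambda$ satisfies all edges. For $a\in[q]$, let $f^a$ be the indicator of $\{(u,x)\colon x_{\lambda(u)}=a\}$. These $q$ sets partition $I$. Every $f^a_u$ has mean $1/q$ and degree one, so $\Phi(f^a_u)=(q-1)/q^2$ by \eqref{eq:phi}. Moreover,
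\[
(P_{e,u}f^a_u)(y)=\frac1d\,\one\big[y_{p_{e,u}(\lambda(u))}=a\big]+\Big(1-\frac1d\Big)\frac1q
\]
is the same function for both endpoints of $e$. Hence, $\Gamma(f^a)=0$, and
\[
\OPT\ge\sum_{a\in[q]}Q(f^a)=\frac{q+1-\theta}q\ge1 .
\]

Now consider a No-instance and a partition $\pi$. For $C\in\pi$, let $z_C:=z(f_C)=|C|/n$ and $y_C:=\min\{z_C,1-z_C\}$. Lemma~\ref{lem:sound}, applied to both $f_C$ and $\one-f_C$, gives $Q_0(f_C)\le y_C^2/(k-2)$. Since $q\ge k$, we have $(k-2)\frac{q-1}{q+1}\ge k-4=\kappa-20$. Therefore,
\[
Q(f_C)\le\frac{y_C^2}{\kappa-20}-\theta z_C^2\le\Big(\frac1{\kappa-20}-\theta\Big)_+\,y_C^2 .
\]
Finally, $\sum_Cy_C^2\le\frac12\sum_Cz_C=\frac12$. Summing over $C$ and adding the error from Lemma~\ref{lem:clone} proves the theorem.
\end{proof}

\subsection{A Matching Guarantee with Two Coalitions}\label{sec:alg}

We now show that the rounding of Charikar and Wirth \cite{CW}, truncated at about $\sqrt\kappa$, attains the bound of Theorem~\ref{thm:hard} up to the constant added to $\kappa$.

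\begin{theorem}\label{thm:alg}
There is a randomized polynomial-time algorithm that, given an integer $R\ge R_0$ and an ASHG with $\|v\|_1\le R\cdot\OPT$, returns a partition $\pi$ into at most two coalitions with
\[
\EV[\SW(\pi)]\ge\frac12\left(\frac{\OPT}{\kappa+5}+\TV\right).
\]
\end{theorem}

\begin{proof}
Maximize $\sum_{i,j}v(i,j)X_{ij}$ over positive semidefinite matrices $X$ with unit diagonal. The matrix indicating which agents share a coalition in an optimal partition is feasible. So we can compute a feasible $X$ of value at least $(1-1/R)\OPT$.

Choose $T>0$ with $\kappa\le T^2\le\kappa+1$, and let $\psi(x):=\max\{-T,\min\{T,x\}\}$. Sample a centered Gaussian vector $(g_i)_{i\in N}$ with covariance $X$. Given this vector, draw independent signs $s_i$ with mean $\psi(g_i)/T$, and group the agents by sign. Since $i$ and $j$ share a coalition exactly if $(1+s_is_j)/2=1$,
\begin{equation}\label{eq:round}
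\EV[\SW(\pi)]=\frac\TV2+\frac1{2T^2}\sum_{i,j}v(i,j)\,\EV[\psi(g_i)\psi(g_j)] .
\end{equation}

Let $g$ be a standard normal variable. By \eqref{eq:kappa}, $\Pr[|g|>T]\le e^{-T^2/2}/T\le1/R$. Integration by parts gives $a:=\EV[g\psi(g)]=\Pr[|g|\le T]\ge1-1/R$. Let $\xi(x):=\psi(x)-ax$. As $ag$ is the orthogonal projection of $\psi(g)$ onto $g$,
\[
\EV\,\xi(g)^2\le\EV(\psi(g)-g)^2=\int_0^\infty2x\Pr[|g|>T+x]\,dx\le\frac1R\int_0^\infty2xe^{-Tx}\,dx=\frac2{RT^2}.
\]
Moreover, $\EV[g_j\xi(g_i)]=X_{ij}\EV[g_i\xi(g_i)]=0$. Thus, $\EV[\psi(g_i)\psi(g_j)]=a^2X_{ij}+\EV[\xi(g_i)\xi(g_j)]$, where the last term has absolute value at most $2/(RT^2)$. The sum in \eqref{eq:round} is therefore at least
\[
\Big(1-\frac1R\Big)^3\OPT-\frac{2\|v\|_1}{RT^2}\ge\Big(1-\frac3{T^2}\Big)\OPT .
\]
For $T^2>12$, we have $(1-3/T^2)/T^2>1/(T^2+4)\ge1/(\kappa+5)$. This proves the bound, and the slack absorbs the error from sampling with finite precision.
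\end{proof}

Combining the two theorems yields the threshold.

\begin{corollary}\label{cor:main}
Fix an integer $R\ge R_0$, a rational $\theta\in[0,1]$, and $\eps\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\theta\le1/(\kappa+6)$, then $\G(R,\theta)$ admits a randomized $\OO(\log^2R)$-approximation.
\item[(ii)] If $\theta\ge1/(\kappa-20)$, then an $n^{1-\eps}$-approximation on $\G(R,\theta)$ is NP-hard.
\item[(iii)] The class $\G(R,0)$ admits a randomized $(2\kappa+10)$-approximation, whereas every constant ratio below $2\kappa-40$ is NP-hard.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:alg}; the ratio in (i) is at most $2(\kappa+5)(\kappa+6)$. For the lower bounds, apply Theorem~\ref{thm:hard} with $\eps/2$. Its games with $\OPT\ge1$ belong to $\G(R,\theta)$. On these games, for large $n$, the approximation algorithm would return more welfare than any partition has in the other case.
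\end{proof}

Randomized algorithms obey the same lower bounds unless $\mathrm{NP}=\mathrm{RP}$. Indeed, welfare never exceeds $\OPT$, so a guarantee in expectation produces a distinguishing partition with inverse polynomial probability. Note also that every constant $\theta>0$ falls under (ii) once $R$ is large enough.

\section{Beyond Bounded Relative Weight}

We now consider games of arbitrary weight. Let $W:=\sum_{i,j}v(i,j)_+$, so that $\|v\|_1=2W-\TV$. The pairs of agents can be split into at most $n$ matchings. Hence, a maximum weight matching has welfare at least $W/n$, and
\begin{equation}\label{eq:matching}
W/n\le\OPT\le W .
\end{equation}

\subsection{The Threshold in Terms of the Number of Agents}

For a symmetric $m\times m$ matrix $A$ with zero diagonal, let $\QP(A):=\max_{x\in\{-1,1\}^m}x^\top Ax$. By multilinearity, this is also the maximum over $[-1,1]^m$.

\begin{theorem}[{\cite[Theorem 1.4]{MZ}}]\label{thm:mz}
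Approximating $\QP(A)$ within a factor of $(\log m)^{1-o(1)}$ is NP-hard under quasi-polynomial reductions.
\end{theorem}

A small deficit amplifies this logarithmic gap to an almost linear one.

\begin{theorem}\label{thm:n}
ASHGs with $D\le\OPT/(4\ln n)$ admit a randomized $\OO(\log n)$-approximation. Conversely, let $\eps\in(0,1)$. Unless NP has randomized quasi-polynomial-time algorithms, there is
\begin{enumerate}
\item[(i)] no $n^{1-\eps}$-approximation for ASHGs with $D\le\OPT/(\log n)^{1-\eps}$, and
\item[(ii)] no $(\log n)^{1-\eps}$-approximation for ASHGs with $\TV=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $n$ is large. If $D\le\OPT/(4\ln n)$, then \eqref{eq:matching} gives $\|v\|_1\le3n\cdot\OPT$. As $\kappa(3n)+5\le2\ln n$, Theorem~\ref{thm:alg} yields expected welfare at least $\OPT/(8\ln n)$.

For the lower bounds, let $A\ne0$ and $K:=(\log m)^{1-\eps/2}$. We have $\|A\|_1/m^2\le\QP(A)\le\|A\|_1$. For the first inequality, choose $x$ uniformly subject to $A_{ij}x_ix_j>0$ for an entry $A_{ij}$ of largest absolute value. It suffices to distinguish $\QP(A)\le s$ from $\QP(A)\ge Ks$ for a given $s\ge\|A\|_1/m^2$. Repeatedly doubling $s$ then approximates $\QP(A)$ within $2K$, contradicting Theorem~\ref{thm:mz}. We scale so that $s=1$ and $\|A\|_1\le m^2$.

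Take variables $y,y'\in\mathbb R^m$ and $w,w'\in\mathbb R$, and write $z:=w+w'$. For $b\in\{0,2\}$, define
\[
Q:=(y-y')^\top A(y-y')-2\sum_{i\in[m]}(y_i+y_i'-z)^2-bz^2 .
\]
Then $Q(\one)=-4b$ and $\|Q\|_1=\OO(m^2)$. Apply Lemma~\ref{lem:clone} with $t=m^{\OO(1/\eps)}$ so large that its error is at most $n^{\eps-1}$. Note that $\log n=\OO(\log m)$.

If $x^\top Ax\ge K$ for some $x\in\{-1,1\}^m$, then the vector $(\frac{\one+x}2,\frac{\one-x}2,1,0)$ and its complement both have value at least $K-b$. Hence, $\OPT\ge2K-2b$.

Now suppose that $\QP(A)\le1$. Consider nonnegative variables and let $\rho:=\max_i|y_i+y_i'-z|$. Then $|y_i-y'_i|\le z+\rho$ for all $i$, and so
\[
Q\le(z+\rho)^2-2\rho^2-bz^2\le(2-b)z^2 .
\]

For $b=2$, we obtain games with $D=8$ and either $\OPT\ge2K-4$ or $\OPT\le n^{\eps-1}$. In the first case, $D\le\OPT/(\log n)^{1-\eps}$ for large $m$. This proves (i). For $b=0$, we have $\TV=0$. The values of $z$ sum to $2$ over the coalitions of a partition, so either $\OPT\ge2K$ or $\OPT\le9$. This proves (ii).
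\end{proof}

\subsection{Square-Root Approximation for Integer Valuations}

Integer valuations fix a unit in which the deficit can be measured directly. To handle large deficits, we use a combinatorial algorithm. Call two agents \emph{enemies} if their valuation is negative.

\begin{lemma}\label{lem:enemies}
Let $\Delta\ge1$ be an integer. If there are at most $\Delta^2$ pairs of enemies, then a partition with expected welfare at least $W/(10\Delta)$ can be computed in randomized polynomial time.
\end{lemma}

\begin{proof}
Let $H$ be the set of agents with more than $\Delta$ enemies. Then $|H|\le2\Delta$. Let $W_H$ be the contribution to $W$ of the pairs inside $H$. A maximum weight matching on $H$ has welfare at least $W_H/(2\Delta)$.

For a second partition, give the agents in $H$ distinct colors from $[4\Delta]$, and give all others independent uniform colors. Every agent outside $H$ who has the same color as one of her enemies becomes a singleton. The remaining agents of each color form a coalition. No coalition contains a pair of enemies.

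Let $v(i,j)>0$ with $j\notin H$. If $i\notin H$, fix the colors of all other agents. At least $2\Delta$ colors are not used by any enemy of $i$ or $j$. So they share a coalition with probability at least $2\Delta/(4\Delta)^2=1/(8\Delta)$. If $i\in H$, they share a coalition whenever $j$ receives the color of $i$ and no enemy of $j$ does. This has probability at least $\frac1{4\Delta}\cdot\frac34\ge\frac1{8\Delta}$.

Hence, the better of the two partitions has expected welfare at least
\[
\max\Big\{\frac{W_H}{2\Delta},\frac{W-W_H}{8\Delta}\Big\}\ge\frac W{10\Delta}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sqrt}
ASHGs with integer valuations admit a randomized $\OO(\log n+\sqrt D)$-approximation. For every rational $\gamma\in(0,2]$ and every $\eps\in(0,\gamma/2)$, an $n^{\gamma/2-\eps}$-approximation is NP-hard for ASHGs with valuations in $\{-1,0,1\}$ and $D\le n^\gamma$.
\end{theorem}

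\begin{proof}
We may assume $W>0$, as otherwise singletons are optimal. The negative valuations sum to $\TV-W$, so integrality implies that there are at most $W+D$ pairs of enemies. Lemma~\ref{lem:enemies} thus gives expected welfare $\Omega(W/\sqrt{W+D})$. We also run the algorithm of Theorem~\ref{thm:alg} for every integer $R$ between $R_0$ and $\max\{R_0,3n\}$, and return the best partition found.

If $W\le D$, then Lemma~\ref{lem:enemies} already achieves the ratio $\OO(\sqrt D)$. So let $W>D$. Then $\|v\|_1\le3W$. The value $R:=\max\{R_0,\lceil3W/\OPT\rceil\}$ satisfies the hypothesis of Theorem~\ref{thm:alg}, and it is among those tried by \eqref{eq:matching}. If $D\le\OPT/(2\kappa+10)$, this run achieves the ratio $4(\kappa+5)=\OO(\log n)$. Otherwise, $\OPT=\OO(D\log R)$. Since $R=\OO(W/\OPT)$, the ratio from Lemma~\ref{lem:enemies} is then
\[
\OO\Big(\frac{\OPT}{\sqrt W}\Big)=\OO\Big(\sqrt{\frac{\OPT}R}\Big)=\OO\Big(\sqrt{\frac{D\log R}R}\Big)=\OO(\sqrt D).
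\]

For the lower bound, we use \cite[Theorem 4.1]{BCS}: for every $\eps'>0$, an $n_0^{1-\eps'}$-approximation is NP-hard for games with $n_0$ agents and valuations in $\{-1,0,1\}$. Pad such a game to $n=\lceil n_0^{2/\gamma}\rceil$ agents, with all new valuations equal to zero. Then $D\le n_0^2\le n^\gamma$, and $n^{\gamma/2-\eps}\le n_0^{1-\eps/\gamma}$ for large $n_0$.
\end{proof}

\section{Conclusion}

We have studied how much negative total value is compatible with approximating welfare. When the weight is at most a large constant multiple $R$ of the optimum, the tolerable deficit is $\OPT/(2\ln R-\ln\ln R\pm\OO(1))$. Below this level, two coalitions give a constant ratio. Above it, improving on matchings by any polynomial factor is NP-hard. Measured in absolute terms, the deficit of an integer game has a more gradual effect, governed by its square root.

Our threshold is asymptotic in $R$, and the constant $R_0$ in our proof is very large. It remains open whether the jump from a constant ratio to $n^{1-\eps}$ is equally abrupt for small $R$. Another question is whether the same threshold holds for valuations from a fixed set such as $\{-1,0,1\}$.

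\end{document}
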